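# Estimation of the Location of the Maximum of a Regression Function with an Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the maximizer $x_0$ of a regression function $\theta$ on $[0,1]^d$. The design density is bounded below, the errors are i.i.d. and independent of the design, and $\theta(x_0)-\theta(x)$ lies between two distinct positive multiples of $|x-x_0|^\rho$. Chen, Huang and Huang obtained rates for the best-$r$-points average when $d=1$, $r$ is fixed, and the errors belong to one of two light-tailed families. We construct one estimator, which uses no information about $\rho$, the design density or the error law, and bound its error for every error law. The bound is never of larger order than $n^{-1/(d+2\rho)}$. If the design density is also bounded above, then for every log-concave error density the estimator attains the minimax risk of a statistician who knows that density, up to a factor independent of the density and of $n$. For uniform design and the two light-tailed families, we also find the exact worst-case order of the best-$r$-points average for every $r$.

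*Key words and phrases:* adaptive estimation, concomitants, Hellinger distance, order statistics, peak estimation.

## 1. Introduction

Suppose that we observe $Y_i=\theta(X_i)+\varepsilon_i$, $1\le i\le n$, at random points $X_i$ of $C=[0,1]^d$, and wish to find the point $x_0$ at which $\theta$ is largest. Write $X_{[i:n]}$ for the design point attached to the $i$th smallest response. The best-$r$-points average of Changchien [4] is
$$\hat x_0(r)=r^{-1}\sum_{i=1}^rX_{[n-i+1:n]}.$$

Chen, Huang and Huang [5] studied it for $d=1$, fixed $r$, and a peak of order $\rho\ge1$. If the error density vanishes to integer order $\alpha-1$ at a finite right endpoint, their rate is $(\log n/n)^{1/(1+\rho\alpha)}$. For tails of the type $\exp(-by^v)$, $v>1$, it is $(\log n)^{-(v-1)/(v\rho)}(\log\log n)^{1/\rho}$; we quote the form given in their Remark 1 and at the end of their proof. They left the case $r\to\infty$ open. See Chu, Huang and Chen [6] for related limit laws of concomitants, and Meunier et al. [11] for averaging without noise.

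As explained in [5], the method improves on kernel smoothing for uniform errors, is far worse for normal errors, and fails for heavier tails. Choosing a method thus seems to require knowledge of the error law. We show that one estimator attains or improves every rate in [5], converges at a polynomial rate for every error law, and is minimax in order for each log-concave error density, with no logarithmic loss.

Smoothing methods are studied by Müller [12], Tsybakov [14], and Akhavan, Gogolashvili and Tsybakov [1]. They benefit from additional derivatives of $\theta$, which we do not assume, but their rates do not reflect a sharp edge in the error law. Shoung and Zhang [13] obtain rates within a logarithmic factor of optimal for unimodal least squares, with errors having exponential tails. For the mode of a density under the same peak condition as ours, Arias-Castro, Qiao and Zheng [2] attain $n^{-1/(d+2\rho)}$ without knowing $\rho$, provided two tuning constants are large enough. Jirak, Meister and Reiß [9] estimate the regression function itself and adapt to the exponent of one-sided errors.

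The closest results on adaptation to an entire error law concern finite-dimensional parameters. For a center of symmetry, Compton and Valiant [8] come within logarithmic factors of the Hellinger two-point bound for mixtures of symmetric log-concave densities. Wang and Gao [16] obtain instance-optimal location estimates, under shape restrictions, by combining order statistics over many scales. Our multiscale use of quantiles is akin to theirs. Compton and Schramm [7] treat linear regression. In our problem the errors need not be symmetric, each local sample is blurred by the variation of $\theta$, and the spatial scale is unknown. We also use two classical ideas: learning a score from part of the sample, as in van Eeden [15], and building an estimator from pairwise tests, as in Le Cam [10] and Birgé [3].

Section 2 defines the estimator and states the results. Section 3 studies the quantity that governs its rate. Section 4 explains the construction and compares the rates, and Section 5 proves the theorems.

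## 2. The Main Results

Throughout, $|\cdot|$ is the maximum norm and the pairs $(X_i,\varepsilon_i)$ are i.i.d. The design point has a density $p\ge p_0>0$ on $C$. The error $\varepsilon$ is independent of it and has an arbitrary distribution function $F$, with $\bar F=1-F$. The letter $K$ denotes positive constants that may change from line to line.

**Condition R.** For constants $\rho>0$ and $0<c_1<c_2$, and some $x_0\in C$,
$$c_1|x-x_0|^\rho\le\theta(x_0)-\theta(x)\le c_2|x-x_0|^\rho\qquad(x\in C).$$

This is condition (1) of [5], in any dimension and for any $\rho>0$. Let $\Theta$ be the class of measurable functions satisfying it with given $\rho,c_1,c_2$.

For $\delta>0$ define
$$J_F(\delta)=\sup_\phi E\big[2\phi(\varepsilon+\delta)-2\phi(\varepsilon)-\phi(\varepsilon+\delta)^2-\phi(\varepsilon)^2\big],\tag{1}$$
where the supremum is over nondecreasing $\phi:\mathbb R\to[-1,1]$. This measures how well a monotone score separates $\varepsilon+\delta$ from $\varepsilon$. Clearly $0\le J_F\le2$. Also $J_F$ is nondecreasing, because $2t-t^2$ increases on $[-1,1]$. Put
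$$h_n(F)=\min\Big(1,\ \inf\{h>0:\ nh^dJ_F(c_1h^\rho)\ge1\}\Big).$$

The estimator is defined in three steps. For a sequence $N=(N_k)_{k\ge0}$, write $\|N\|^2=\sum_k2^{-k}N_k^2$. Let $k_m=\lceil\log_2m\rceil$.

*Comparing two samples.* Let $W,U,V$ be samples of size $m$, and let $W_{1:m}\le\dots\le W_{m:m}$ be the order statistics of the pilot sample $W$. A *pattern* is a family of ranks $1\le i_k\le j_k\le m$, $0\le k\le k_m+4$, with two properties:

- the numbers $N_k=j_k-i_k$ satisfy $\|N\|\ge1000$;
- either $j_k\le2^k$ for all $k$ (a lower pattern), or $i_k\ge m+1-2^k$ for all $k$ (an upper pattern).

Its *width* is $\max_k(W_{j_k:m}-W_{i_k:m})$. Choose a pattern of least width, breaking ties in a fixed order, and set
$$\hat\phi(y)=\sum_k2^{-k}N_k\,1\{y\ge W_{i_k:m}\}.$$
If there is no pattern, set $\hat\phi=0$. The comparison *succeeds* if $\sum_i\hat\phi(U_i)>\sum_i\hat\phi(V_i)$.

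*Comparing two cubes.* Let $\mathcal S=\{2^{-j}:j=0,1,\dots;\ 2^{jd}\le n\}$. For $s\in\mathcal S$, partition $C$ into dyadic cubes of side $s$, and let $A_s(x)$ be the cube containing $x$. The centers of distinct cubes $A,B$ of side $s$ are at distance $\ell s$, for a positive integer $\ell=\ell(A,B)$. Let $n_A,n_B$ be the numbers of design points in them, and put $m=\lfloor\min(n_A,n_B)/(2\ell)\rfloor$.

Taking observations in the order of their indices, form $\ell$ disjoint triples $(W,U,V)$ of samples of size $m$. The samples $W,U$ are responses from $A$, and $V$ consists of responses from $B$. Say that $A$ *beats* $B$ if $m\ge1$ and at least $3\ell/4$ of these comparisons succeed.

*Choosing a point.* For $R\in\mathcal S$, call $x\in C$ an *$R$-winner* if, for each $y\in C$ with $|x-y|>R$, there is $s\in\mathcal S$ such that
$$s\le\sqrt{R|x-y|}\qquad\text{and}\qquad A_s(x)\text{ beats }A_s(y).$$
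Every point is a $1$-winner. Let $\hat R$ be the least $R$ for which a winner exists, and let $\tilde x_0$ be an $\hat R$-winner, chosen by a fixed rule from the set of such winners. The estimator is measurable, since it is a function of the outcomes of finitely many comparisons.

**Theorem 1.** *There is a constant $K$, depending only on $d$, $\rho$ and $c_2/c_1$, such that for every $F$, every $\theta\in\Theta$, every $n$ and every $t>0$,*
$$P\big(|\tilde x_0-x_0|>t\,p_0^{-1/d}h_n(F)\big)\le K\exp(-t^{1/4}/K).$$
*In particular, $E|\tilde x_0-x_0|\le Kp_0^{-1/d}h_n(F)$.*

Let $H_F(\delta)$ be the supremum, over $0\le s\le\delta$, of the squared Hellinger distance $\int(\sqrt{dF}-\sqrt{dF(\cdot-s)})^2$.

**Theorem 2.** *Suppose that $p\le p_1$ and that $H_F\le\gamma J_F$ on $(0,c_1]$. Then every estimator $T_n$, even one that uses $F,p,\rho,c_1,c_2$, satisfies*
$$\sup_{\theta\in\Theta}E|T_n-x_0|\ge h_n(F)/K,$$
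*where $K$ depends only on $d,\rho,c_2/c_1,p_1,\gamma$. Every log-concave density satisfies the hypothesis on $F$ with $\gamma=1$.*

Thus, when $p_0\le p\le p_1$, the ratio of the maximal risk of $\tilde x_0$ to the minimax risk with $F$ known is bounded uniformly over all $n$ and all log-concave error densities.

The following tail conditions include those of [5].

**Condition E.** $F$ is continuous, with right endpoint $w$, and one of the following holds.

(1) $w<\infty$ and $\bar F(w-t)\sim b_0t^\alpha$ as $t\downarrow0$, where $b_0,\alpha>0$.

(2) $w=\infty$ and $\bar F(y)\sim b_0y^{-u}\exp(-b_1y^v)$ as $y\to\infty$, where $b_0,b_1>0$, $u\ge0$ and $v>1$.

**Corollary.** *For every fixed $F$,*
$$\sup_{\theta\in\Theta}E|\tilde x_0-x_0|=O(n^{-1/(d+2\rho)}).$$
*If the law of $\varepsilon$ or of $-\varepsilon$ satisfies Condition* E(1), *the bound improves to $O(n^{-1/(d+\rho\alpha)})$ for $\alpha<2$, and to $O((n\log n)^{-1/(d+2\rho)})$ for $\alpha=2$.*

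*For bounded $p$, the first rate is minimax whenever $F$ has finite Fisher information. The other two are minimax when $\varepsilon$ or $-\varepsilon$ is gamma with shape $\alpha$.*

The last theorem determines what can be gained by changing $r$ in the original method. For $0<t\le1$ put
$$\eta(t)=t^{1/(d+\rho\alpha)}\ \text{ under E(1)},\qquad\eta(t)=(\log(e/t))^{-(v-1)/(v\rho)}\ \text{ under E(2)}.$$

**Theorem 3.** *Assume Condition* E *and $p\le p_1$. There is a constant $K$, independent of $n$, $r$ and $\theta\in\Theta$, such that for $1\le r<n$:*

(a) $E|\hat x_0(r)-x_0|\le r^{-1}\sum_{i=1}^rE|X_{[n-i+1:n]}-x_0|\le K\eta(r/n)$;

(b) *if the design is uniform, then $\sup_{\theta\in\Theta}E|\hat x_0(r)-x_0|\ge\eta(r/n)/K$.*

*Remark 1.* For fixed $r$, part (a) removes the factor $\log n$ from the first rate of [5] and the factor $\log\log n$ from the second. It also gives $\theta(x_0)-\theta(X_{[n-l:n]})=O_p(\eta(1/n)^\rho)$ for fixed $l$.

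*Remark 2.* By part (b), under uniform design no deterministic sequence $r=r_n$ improves the worst-case order obtained with $r=1$. Hence $\tilde x_0$ has a strictly better order than every such average under E(1) with $\alpha\ge2$, and under E(2).

## 3. The Information in an Error Distribution

We need two lemmas on $J_F$. The first evaluates it in standard cases. Put $\omega_\alpha(\delta)=\delta^\alpha$ for $0<\alpha<2$, and $\omega_2(\delta)=\delta^2\log(1/\delta)$.

**Lemma 1.** (a) *If some interval of length $\sigma$ has $F$-probability at least $1/2$, then $J_F(\delta)\ge\frac12\delta^2/(\sigma+\delta)^2$.*

(b) *The laws of $\varepsilon$ and $-\varepsilon$ have the same function $J$. Under* E(1) *with $\alpha\le2$, $J_F(\delta)\ge\omega_\alpha(\delta)/K$ for small $\delta$.*

(c) *If $F$ has a density $f$, then $J_F\le2H_F$. If $f$ is log-concave, then also $H_F\le J_F$.*

(d) *Finite Fisher information implies $H_F(\delta)=O(\delta^2)$. Suppose instead that $f$ is supported on an interval, inside which $\sqrt f$ is locally absolutely continuous, and that $(\sqrt f)'$ is square integrable away from the finite endpoints. If $f=O(t^{\alpha-1})$ and $((\sqrt f)')^2=O(t^{\alpha-3})$ at distance $t\downarrow0$ from those endpoints, where $0<\alpha\le2$, then $H_F(\delta)=O(\omega_\alpha(\delta))$.*

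*Proof.* (a) Some interval $(y_0-\delta,y_0]$ has probability $\lambda\ge\delta/(2\sigma+2\delta)$. Take $\phi=\lambda$ on $(y_0,\infty)$ and $\phi=-\lambda$ elsewhere. The expectation in (1) is then $2\lambda^2$.

(b) The first assertion follows on replacing $\phi(y)$ by $-\phi(\delta-y)$. For the second, take
$$\phi(y)=\frac14\cdot\frac{\delta}{\delta+(w+\delta-y)_+},\qquad Z=\frac{\delta}{\delta+w-\varepsilon}.$$
Then $\phi(\varepsilon+\delta)=Z/4$ and $\phi(\varepsilon)=Z/(4+4Z)$, so
$$J_F(\delta)\ge\frac18EZ^2=\frac14\int_0^\infty\frac{\delta^2}{(\delta+t)^3}\bar F(w-t)\,dt\ge\frac{\delta^2}{K}\int_\delta^1t^{\alpha-3}\,dt.$$

(c) Let $f_s=f(\cdot-s)$. At shift $s$, the expectation in (1) is $\int[2\phi(f_s-f)-\phi^2(f_s+f)]$. Without the monotonicity constraint it is maximized by $\phi=(f_s-f)/(f_s+f)$. The maximum, $\int(f_s-f)^2/(f_s+f)$, lies between the squared Hellinger distance and twice that quantity. If $f$ is log-concave, this $\phi$ is nondecreasing on $\{f_s+f>0\}$ and extends to an admissible function on $\mathbb R$. Now use the monotonicity of $J_F$.

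(d) By the Cauchy–Schwarz inequality,
$$\big(\sqrt{f(y)}-\sqrt{f(y-s)}\big)^2\le s\int_{y-s}^y((\sqrt f)')^2.$$
Integrating in $y$ proves the first assertion. For the second, use this bound only at distance more than $2s$ from the finite endpoints. That region contributes $O(s^2+s^2\int_s^1t^{\alpha-3}dt)$, and the remainder contributes $O(s^\alpha)$. ∎

The Corollary follows from Lemma 1 and Theorems 1 and 2. The condition $H_F\le\gamma J_F$ needs checking only near zero, since $H_F\le2$ and $J_F$ is positive and nondecreasing.

The second lemma shows that, for any $F$, the information is carried by one short interval at each dyadic quantile level. Let $q$ be the quantile function of $F$, and fix $\delta$. Call $[a,b]\subset(0,1)$ *flat* if $q(b)-q(a)\le\delta$. Let $\Delta^-(u)$ and $\Delta^+(u)$ be the suprema of the lengths of flat intervals contained in $(0,u)$ and in $(1-u,1)$, respectively.

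**Lemma 2.** *For every $F$ and every integer $m\ge1$,*
$$mJ_F(\delta)\le4+2\sum_{\pm}\sum_{k=0}^{k_m}2^{-k}\big[m\Delta^\pm(2^k/m)\big]^2.$$

*Proof.* Write $\phi=\phi^+-\phi^-$ in terms of positive and negative parts. The expectation in (1) is at most $\Gamma^-+\Gamma^+$, where
$$\Gamma^-=2E[\phi^-(\varepsilon)-\phi^-(\varepsilon+\delta)]-E\phi^-(\varepsilon)^2,$$
$$\Gamma^+=2E[\phi^+(\varepsilon+\delta)-\phi^+(\varepsilon)]-E\phi^+(\varepsilon+\delta)^2.$$

For $0<s<1$, the set $D_s=\{\phi^->s\}$ is a lower half-line, possibly empty or all of $\mathbb R$. Put $\pi(s)=P(\varepsilon\in D_s)$ and $\tilde\pi(s)=P(\varepsilon+\delta\in D_s)$. If $\tilde\pi(s)<a\le b<\pi(s)$, then $q(b)\in D_s$ and $q(a)+\delta\notin D_s$, so $[a,b]$ is flat. Hence $\pi(s)-\tilde\pi(s)\le\Delta^-(\pi(s))$ whenever $\pi(s)>0$.

For all integers $k\le k_m$, put $u_k=2^k/m$, and let $t_k$ be the Lebesgue measure of $\{s:u_{k-1}<\pi(s)\le u_k\}$. The integral of $2s$ over a subset of $(0,1)$ of measure $t$ is at least $t^2$. Thus
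$$E\phi^-(\varepsilon)^2=\int_0^12s\,\pi(s)\,ds\ge\sum_ku_{k-1}t_k^2.$$
Since $E[\phi^-(\varepsilon)-\phi^-(\varepsilon+\delta)]=\int_0^1(\pi-\tilde\pi)$, we obtain
$$\Gamma^-\le\sum_{k\le k_m}\big(2\Delta^-(u_k)t_k-u_{k-1}t_k^2\big)\le2\sum_{k\le k_m}\frac{\Delta^-(u_k)^2}{u_k}.$$
As $\Delta^-(u)\le u$, the terms with $k<0$ contribute at most $2/m$.

For $\Gamma^+$ use the upper half-lines $D_s=\{\phi^+>s\}$, with $\pi(s)=P(\varepsilon+\delta\in D_s)$ and $\tilde\pi(s)=P(\varepsilon\in D_s)$. Every closed subinterval of $(1-\pi(s),1-\tilde\pi(s))$ is flat, so the same bound holds with $\Delta^+$. ∎

## 4. Discussion

The best-$r$-points method compares regions of $C$ through their largest responses. This is efficient for uniform errors. For normal errors the information lies in the central order statistics, and for triangular errors it is spread over about $\log m$ dyadic ranges of ranks. Minimizing the width of a pattern finds the useful ranks in each case. The learned score is always monotone, so a poor pilot sample can reduce the power of a comparison but cannot favor the stochastically smaller population.

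The geometric mean $\sqrt{R|x-y|}$ serves two purposes. As $|x-y|/R$ grows, the cubes used become small relative to their distance, so Condition R orders their responses whatever the value of $c_2/c_1$. They also become large relative to $R$, so they contain enough observations for repeated comparisons. The error probabilities can then be summed over locations and scales without a factor depending on $n$.

Table I lists the rates for a quadratic peak. The last column follows from Lemma 1 and Theorems 1 and 2.

**TABLE I.** Rates for $d=1$, $\rho=2$ and uniform design

| Error law | Bound in [5] | $\hat x_0(r)$ with the best $r$ | $\tilde x_0$, and minimax |
|---|---|---|---|
| Uniform | $(\log n/n)^{1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| Triangular | $(\log n/n)^{1/5}$ | $n^{-1/5}$ | $(n\log n)^{-1/5}$ |
| Density $\propto(1-y^2)_+^2$ | $(\log n/n)^{1/7}$ | $n^{-1/7}$ | $n^{-1/5}$ |
| Normal | $(\log n)^{-1/4}(\log\log n)^{1/2}$ | $(\log n)^{-1/4}$ | $n^{-1/5}$ |
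| Exponential | not covered | not covered | $n^{-1/3}$ |
| Double exponential, Cauchy | not covered | not covered | $n^{-1/5}$ |

Theorem 1 holds for all $F$, but optimality is asserted only under the hypotheses of Theorem 2. A monotone score need not capture, for example, a jump in the interior of the error density. The numerical constants were chosen to keep the proofs short, and we make no claim about performance at moderate sample sizes.

## 5. Proofs of the Theorems

Both estimators are unchanged when a constant is added to all responses, so we take $\theta(x_0)=0$. Put $\Lambda=10^9$.

### 5.1. Comparison of Two Samples

**Lemma 3.** *Let $W,U,V$ be independent i.i.d. samples of size $m$. Suppose that $W$ and $U$ have quantile function $q_1$, and $V$ has quantile function $q_2$.*

(a) *If $q_1\le q_2$, the comparison succeeds with probability at most $1/2$.*

(b) *If $q-\delta\le q_1\le q$, $q_2\le q-4\delta$ and $mJ_F(\delta)\ge\Lambda$, it succeeds with probability at least $7/8$.*

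*Proof.* Write $W_i=q_1(\xi_i)$, $U_i=q_1(\zeta_i)$ and $V_i=q_2(\zeta_i')$, with independent uniform variables on $(0,1)$.

In case (a), success implies $\sum\hat\phi(q_1(\zeta_i))>\sum\hat\phi(q_1(\zeta'_i))$. Given $W$, this has probability at most $1/2$ by symmetry.

We prove (b) in three steps. Note that $m\ge\Lambda/2$.

*Step 1: with probability at least $0.99$, some pattern has width at most $2\delta$.* One of the two sums over $k$ in Lemma 2 exceeds $10^8$. Suppose it is the sum with $\Delta^-$. The other case is the mirror image and produces an upper pattern.

There are flat intervals $I_k\subset(0,2^k/m)$, $0\le k\le k_m$, of lengths $\lambda_k/m$, with $\|\lambda\|\ge10^4$. Let $M_k$ be the number of $\xi_i$ in $I_k$. Then
$$E\|M-\lambda\|^2\le\sum_k2^{-k}\lambda_k\le\sqrt2\,\|\lambda\|.$$
By Markov's inequality, $\|M\|\ge\|\lambda\|/2\ge5000$ except with probability at most $4\sqrt2/\|\lambda\|<0.001$. By Chebyshev's inequality, each interval $(0,2^k/m)$ contains at most $2^{k+4}$ of the $\xi_i$, except with total probability at most $\sum_k2^{-k}/225<0.009$.

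On these events, let $i_{k+4}$ and $j_{k+4}$ be the least and greatest ranks of the $\xi_i$ in $I_k$. Set all pairs not so defined equal to $(1,1)$. Then $j_k\le2^k$ and $\|N\|\ge(5000-\sqrt2)/4>1000$, so this is a lower pattern. Its width is at most $2\delta$, because $q_1$ varies by at most $2\delta$ on a flat interval.

*Step 2: bounds for the uniform order statistics.* With probability at least $0.988$,
$$m\xi_{j:m}\le24\cdot2^k,\qquad m(\xi_{j:m}-\xi_{i:m})\ge\frac{j-i}4-\frac{k+8}2\tag{2}$$
for all $k\ge0$ and $1\le i\le j\le\min(m,2^k)$.

To see this, represent $\xi_{j:m}$ as $S_j/S_{m+1}$, where the $S_j$ are partial sums of independent standard exponential variables. Chebyshev's inequality gives $m/2\le S_{m+1}\le2m$ except with probability less than $0.001$. Exponential Markov inequalities give
$$\sum_{j\ge1}P(S_j>12j)\le\sum_{j\ge1}(2e^{-6})^j<0.005,$$
$$\sum_{k\ge0}\sum_{i=1}^{2^k}\sum_{l\ge1}P\Big(S_{i+l}-S_i<\frac l2-k-8\Big)\le e^{-8}\sum_{k\ge0}\Big(\frac2e\Big)^k\sum_{l\ge1}\Big(\frac{\sqrt e}2\Big)^l<0.006.$$
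This proves (2). The same statement holds for the sample $1-\xi_1,\dots,1-\xi_m$.

*Step 3: the comparison.* Condition on a sample $\xi$ for which the conclusion of Step 1 and both versions of (2) hold. The selected pattern has width at most $2\delta$. If $\zeta_l\ge\xi_{i_k:m}$, then $U_l\ge W_{i_k:m}$. If $\zeta'_l<\xi_{j_k:m}$, then
$$V_l\le q_1(\zeta'_l)-3\delta\le W_{j_k:m}-3\delta<W_{i_k:m}.$$
These implications are valid in the presence of ties. Consequently $\sum_l[\hat\phi(U_l)-\hat\phi(V_l)]$ is at least
$$D=\sum_{l=1}^m\sum_k2^{-k}N_k\big(1\{\zeta_l\ge\xi_{i_k:m}\}-1\{\zeta'_l\ge\xi_{j_k:m}\}\big).$$

Apply (2) for a lower pattern, or its reflected version for an upper pattern. Since $\sum_{k\ge0}2^{-k}(k+8)^2=166$ and $\|N\|\ge1000$,
$$ED\ge\tfrac14\|N\|^2-\tfrac12\sqrt{166}\,\|N\|\ge\tfrac15\|N\|^2.$$
The covariance of $1\{\zeta\ge x\}$ and $1\{\zeta\ge y\}$ is $\min(x,y)\min(1-x,1-y)$. For thresholds with indices $k$ and $k'$, it is at most $24\cdot2^{\min(k,k')}/m$ for either kind of pattern. Hence
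$$\operatorname{Var}D\le48\sum_{k,k'}(2^{-k/2}N_k)(2^{-k'/2}N_{k'})\,2^{-|k-k'|/2}\le288\|N\|^2,$$
where we used $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$. Thus $P(D\le0)\le7200/\|N\|^2<0.008$. The total probability of failure is less than $0.01+0.024+0.008<1/8$. ∎

### 5.2. Comparison of Cubes and Proof of Theorem 1

Put $L=1+(4c_2/c_1)^{1/\rho}$. If $x\in A$ and $y\in B$, where $A,B$ are distinct cubes of side $s$, then
$$(\ell(A,B)-1)s\le|x-y|\le(\ell(A,B)+1)s.\tag{3}$$

**Lemma 4.** *Let $s\in\mathcal S$ and $A=A_s(x_0)$, and let $B$ be a cube of side $s$ with $\ell=\ell(A,B)\ge L$.*

(a) $P(B\text{ beats }A)\le e^{-\ell/8}$.

(b) *If $np_0s^dJ_F(c_1s^\rho)\ge8\Lambda\ell$, then $P(A\text{ does not beat }B)\le3e^{-\ell/32}$.*

*Proof.* Put $\delta=c_2s^\rho$. By Condition R and (3), $-\delta\le\theta\le0$ on $A$ and $\theta\le-4\delta$ on $B$. Condition on the cubes $A_s(X_1),\dots,A_s(X_n)$. The responses are then independent, and identically distributed within each cube. Their quantile functions satisfy
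$$q-\delta\le q_A\le q,\qquad q_B\le q-4\delta.$$
The $\ell$ comparisons in either direction are independent. Lemma 3(a) and Hoeffding's inequality give (a).

For (b), let $\nu=np_0s^d$. Then $\nu\ge4\Lambda\ell$, because $J_F\le2$. By Chernoff's bound, $\min(n_A,n_B)\ge\nu/2$ except with probability at most $2e^{-\nu/8}\le2e^{-\ell}$. On this event $m\ge\nu/(8\ell)$, so $mJ_F(\delta)\ge\Lambda$. By Lemma 3(b) and Hoeffding's inequality, the conditional probability that $A$ does not beat $B$ is at most $e^{-\ell/32}$. ∎

*Proof of Theorem 1.* The assertion is trivial if $h_n(F)=1$. Otherwise let $h=2p_0^{-1/d}h_n(F)$, so that
$$np_0h^dJ_F(c_1h^\rho)\ge1.\tag{4}$$
In particular $2h\ge n^{-1/d}$, so every power of $2$ in $[2h,1]$ belongs to $\mathcal S$. Put $\kappa=10^6$ and let $a\ge2\kappa L$. We show that
$$P(|\tilde x_0-x_0|>2a^4h)\le Ke^{-a/K}.\tag{5}$$
We may assume that $a^2h\le1$. Choose $R\in\mathcal S$ with $a^2h\le R<2a^2h$.

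*First, $x_0$ is an $R$-winner with high probability.* Let $y\in C$ satisfy $T=|y-x_0|>R$, and put $u=\sqrt{T/h}\ge a$. Choose a power of $2$, $s$, with $\kappa uh/2<s\le\kappa uh$. Then
$$2h\le s\le auh\le\sqrt{RT}\le1,$$
so $s$ is admissible in the definition of a winner. We have $u/\kappa\le T/s<2u/\kappa$. By (3), the integer $\ell=\ell(A_s(x_0),A_s(y))$ therefore lies between $u/(2\kappa)$ and $3u/\kappa$. It follows that
$$\ell\ge\frac a{2\kappa}\ge L,\qquad\frac{\kappa^2\ell}6\le\frac sh\le2\kappa^2\ell.\tag{6}$$

Thus $x_0$ is an $R$-winner provided $A_s(x_0)$ beats $B$ for every pair $(s,B)$ such that $\ell=\ell(A_s(x_0),B)$ satisfies (6). For such a pair, (4) gives
$$np_0s^dJ_F(c_1s^\rho)\ge s/h\ge8\Lambda\ell,$$
so Lemma 4(b) applies. For each $\ell$, (6) allows at most four values of $s$, and for each of these there are at most $(2\ell+1)^d$ cubes $B$. Hence
$$P(\hat R>R)\le12\sum_{\ell\ge a/(2\kappa)}(2\ell+1)^de^{-\ell/32}.\tag{7}$$

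*Second, a distant winner is unlikely.* Suppose that $\hat R\le R$ and $T=|\tilde x_0-x_0|>a^2R$. Take $y=x_0$ in the definition of a winner. For some $s\le\sqrt{RT}$, the cube $B=A_s(\tilde x_0)$ beats $A_s(x_0)$. Since $T/s>a$, (3) shows that $\ell=\ell(A_s(x_0),B)$ lies between $T/(2s)$ and $2T/s$. Together with $s^2\le RT$ and $T\ge R$, this gives
$$\ell\ge a/2\ge L,\qquad R/(2\ell)\le s\le2R\ell.$$
For each $\ell$ there are at most $3+2\log_2\ell$ such values of $s$. A union bound and Lemma 4(a) give
$$P(\hat R\le R,\ |\tilde x_0-x_0|>a^2R)\le\sum_{\ell\ge a/2}(3+2\log_2\ell)(2\ell+1)^de^{-\ell/8}.\tag{8}$$

Now (7) and (8) imply (5). Put $t=4a^4$, and enlarge $K$ to cover $t<4(2\kappa L)^4$. Integrating in $t$ gives the bound on the expectation. ∎

### 5.3. Proof of Theorem 2

We use Le Cam's two-point method. Let $h=h_n(F)/2$, so that $h\le1/2$ and $nh^dJ_F(c_1h^\rho)<1$. Put $c=(c_1+c_2)/2$. Choose $M>1$, and then $\beta\in(0,1]$, such that
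$$c_1(1+1/M)^\rho\le c\le c_2(1-1/M)^\rho,$$
$$c_2((M+1)\beta)^\rho\le c_1,\qquad\gamma p_1(2M\beta)^d\le1/4.$$

Take $x_0,x_1\in C$ at distance $b=\beta h$. Let $g_0(x)=c|x-x_0|^\rho$, and let $g_1(x)$ be the point of the interval $[c_1|x-x_1|^\rho,\,c_2|x-x_1|^\rho]$ nearest to $g_0(x)$. The functions $-g_0$ and $-g_1$ are continuous members of $\Theta$, with maximizers $x_0$ and $x_1$. They agree when $|x-x_0|\ge Mb$. Elsewhere they differ by at most $c_2((M+1)b)^\rho\le c_1h^\rho$.

The squared Hellinger distance between the two laws of the whole sample is therefore at most
$$np_1(2Mb)^dH_F(c_1h^\rho)\le1/4.$$
Their total variation distance is thus at most $1/2$. Under one of the two laws, $T_n$ misses the maximizer by at least $b/2$ with probability at least $1/4$. Its maximal risk is at least $b/8=\beta h_n(F)/16$. The assertion about log-concave densities is Lemma 1(c). ∎

### 5.4. Proof of Theorem 3

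Under E(1) put $a=a(y)=w-y$ and $\psi(z)=(1-z)_+^\alpha$. Under E(2) put $a=y^{1-v}/(b_1v)$ and $\psi(z)=e^{-z}$. In both cases $a\to0$ as $y\uparrow w$, and
$$\frac{\bar F(y+az)}{\bar F(y)}\to\psi(z),\qquad\frac{\bar F(y+az)}{\bar F(y)}\le3e^{-z}\quad(z\ge0),\tag{9}$$
the inequality holding for all $y$ near $w$. Under E(1) the inequality follows from $\bar F(y+az)=0$ for $z\ge1$. Under E(2) it follows from $(y+az)^v-y^v\ge vy^{v-1}az$.

Write $g=-\theta$, and let $\bar F_Y$ be the survival function of a response. Given $Y_{n-r:n}=y$, the $r$ selected design points, in random order, are i.i.d. with density
$$p_y(x)=p(x)\bar F(y+g(x))/\bar F_Y(y).$$
Also, $\Pi=\bar F_Y(Y_{n-r:n})$ has the beta distribution with parameters $r+1$ and $n-r$. Its mean $\mu$ lies in $[r/n,2r/n]$, and its variance is at most $\mu^2/2$.

(a) By (9) and Condition R, for $y$ near $w$ and $j=0,1$,
$$\int_C|x-x_0|^j\,\bar F(y+g(x))\,p(x)\,dx\le K\bar F(y)a^{(d+j)/\rho}.$$
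For $j=0$, restricting the integral to $c_2|x-x_0|^\rho\le a/2$ gives a lower bound of the same order. Thus $\bar F_Y(y)\asymp\bar F(y)a^{d/\rho}$, and Condition E gives
$$a^{1/\rho}\asymp\eta(\bar F_Y(y)).\tag{10}$$
These estimates hold on some interval $[y_*,w)$, uniformly over $\Theta$. On that interval,
$$\int_C|x-x_0|\,p_y(x)\,dx\le K\eta(\bar F_Y(y)).$$
After enlarging $K$, the same bound holds for $y<y_*$, where $\bar F_Y(y)$ is bounded away from zero.

Both forms of $\eta$ satisfy
$$\eta(t')\le K(1+t'/t)\,\eta(t)\qquad(0<t,t'\le1).\tag{11}$$
Hence $E\eta(\Pi)\le K\eta(r/n)$, which proves (a).

(b) Let $x_0$ be the center of $C$, and use the coordinate $z=x-x_0$. Define $g(0)=0$ and
$$g(z)=\Big(c_1+(c_2-c_1)\frac{\max(-z_1,0)}{|z|}\Big)|z|^\rho.$$
Then $-g\in\Theta$, and $g$ is continuous and homogeneous of degree $\rho$. Let $z^*$ be $z$ with its first coordinate negated, so that $g(z^*)>g(z)$ when $z_1>0$. The mean of $z_1$ under $p_y$ is
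$$b(y)=\frac1{\bar F_Y(y)}\int_{|z|\le1/2,\ z_1>0}z_1\big[\bar F(y+g(z))-\bar F(y+g(z^*))\big]\,dz\ge0.$$

Substitute $z=a^{1/\rho}\zeta$. By (9) and Fatou's lemma, the integral divided by $\bar F(y)a^{(d+1)/\rho}$ has lower limit at least
$$\int_{\zeta_1>0}\zeta_1\big[\psi(g(\zeta))-\psi(g(\zeta^*))\big]\,d\zeta>0.$$
With (10), this gives $t_0>0$ such that $b(y)\ge\eta(\bar F_Y(y))/K$ whenever $0<\bar F_Y(y)\le t_0$.

By Chebyshev's inequality, $r/(10n)\le\Pi\le4r/n$ with probability at least $1/3$. If $r/n\le t_0/4$, it follows from (11) that
$$E|\hat x_0(r)-x_0|\ge E\,b(Y_{n-r:n})\ge\eta(r/n)/K.$$

If $r/n>t_0/4$, take instead any $\theta\in\Theta$ with maximizer at the origin. The first coordinate of $\hat x_0(r)$ is at least the average of the $r$ smallest of $n$ uniform variables. That average has expectation $(r+1)/(2n+2)\ge t_0/8$. Since $\eta\le1$, this proves (b). ∎
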